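# LEARNING WITH FINITE-STATE IMPRECISION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Criteria of learning with imprecise hypotheses are usually compared one family at a time. A general comparison theorem is proved here for functions with values in a fixed finite set. It applies whenever a hypothesis is judged by a finite automaton that reads the function, the hypothesis, and a recursive sequence of tolerances over a finite alphabet, provided that acceptable hypotheses are undefined on a bounded number of arguments. From two such criteria one can compute an automaton that accepts a recursive tolerance sequence exactly when everything learnable in the limit under the first criterion is learnable under the second. The answer does not depend on whether uncomputable functions are admitted, and it is decidable for periodic tolerances. More is proved for window criteria. These test each prediction against the data within a bounded distance, always pass the exact value, and allow a bounded number of anomalies. Passing from one window criterion to another either costs a constant factor in the number of conjectures, or is possible with exactly the high oracles, or is impossible with every oracle. Automata determine both the case and the factor.

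*Keywords:* inductive inference, imprecise hypotheses, smoothing, Büchi automata, infinite games, mind changes, high degrees.

## 1. Introduction

Changizi [5] introduced into Gold's model of learning [9] hypotheses that need only be close to the truth. A prediction may miss by $\delta(x)$, or it may match the function at a neighboring argument within a radius $\epsilon(x)$. Three questions arise for any such notions of imprecision.

1. When is everything learnable under one notion also learnable under another?
2. Does the answer depend on whether nature is assumed to be computable?
3. What does it cost a learner to exchange one notion for another?

This paper answers the first two questions for the notions of imprecision that a finite automaton can check, and the third for those that are checked through a sliding window. The restrictions are collected in Section 1.4.

### 1.1. Comparing Criteria

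Case and Smith [4] compared the criteria that allow anomalies. Changizi [5] did the same for several families of error and smoothing criteria, and left open a necessary and sufficient condition for smoothing without a threshold. Kummer and Stephan [13] used games to decide inclusion problems for a particular family of criteria in parallel learning. Cipriani, Ritter and San Mauro [6] study arbitrary equivalence relations as standards of correctness for learning from positive data, mainly with noneffective learners.

Theorem 1 gives an algorithm whose input is a pair of definitions and whose output is their hierarchy theorem: a necessary and sufficient condition on the tolerances, in the form of a Büchi automaton. In particular it gives Changizi's missing condition when the range is fixed and finite and the radii are bounded. The radii need not be constant.

### 1.2. Uncomputable Functions

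The first theorem of [5] has two proofs. One uses self-describing recursive functions, and the other counts uncomputable functions. Theorem 1 shows that, for finite-state criteria, every separation has a witness of the first kind. Theorem 2 shows that this fails once the memory of the automaton is allowed to grow, at any recursive rate however slow.

### 1.3. The Price of Precision

The two kinds of proof do differ when the learner has an oracle. Adleman and Blum [1] showed that all recursive functions are identifiable with an oracle exactly when the oracle is high, and particular criteria have been compared relative to oracles in [8, 14]. Case and Kötzing [3] distinguish computational separations from topological ones. Theorems 3 and 4 classify all pairs of window criteria. If an inclusion holds, its exact cost is an integer factor in the number of conjectures. If it fails, then either exactly the high oracles repair it, or none does.

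### 1.4. Scope and Methods

Data, predictions and tolerances come from finite alphabets, and the tolerance sequence is recursive. Each criterion bounds the number of arguments on which an acceptable hypothesis is undefined. Thus unbounded radii, unbounded ranges, and $EX^*$ with arbitrarily many undefined values are not covered.

The central construction is a game in which the function to be learned is never played. Several of its tools come from earlier work. The two-block treatment of lookahead in Lemma 4 is adapted from delay games [7, 10, 11]. Lemma 1 is implicit in [12], and the regularity assertion of Lemma 2 is due to Rabinovich [16]. The rankings in Section 4 are those of Kupferman and Vardi [15]. Patching and amalgamating programs are standard devices [4].

## 2. Preliminaries

### 2.1. Notation

$\omega$ is the set of natural numbers, and the symbol $*$ exceeds each of them. Alphabets are finite and nonempty, and their letters are coded by numbers. A function from $\omega$ to an alphabet is regarded as an infinite word, and a tuple of words as a word over the product alphabet. $f\restriction n$ is the prefix of $f$ of length $n$, and $A^{[s,t)}$ is the set of words over $A$ indexed by $s,\dots,t-1$.

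$\langle\phi_e\rangle$ is an acceptable programming system and $W_e$ is the domain of $\phi_e$. When predictions are to lie in an alphabet $B$, $\phi_e$ is read as a word over $B_\bot=B\cup\{\bot\}$. It has a *gap* $\bot$ wherever it does not return a member of $B$. A set $X$ is *high* if $\emptyset''\le_T X'$.

### 2.2. Learners

The functions to be learned take values in an alphabet $A$.

**Definition 1** A *learner* is a function $N:A^*\to\omega\cup\{?\}$ that never returns to $?$ after giving a program. It makes a *conjecture* at $\sigma$ if $N(\sigma)$ is a program different from the preceding output, if any. An *inductive inference machine* (IIM) is a recursive learner.

As usual, nothing is lost by presenting the data in order or by requiring totality. Making at most $b$ mind changes means making at most $b+1$ conjectures. Such a bound can be enforced on all inputs by suppressing later conjectures. There is a uniformly recursive list $N_0,N_1,\dots$ of IIMs that contains a delayed copy of every IIM.

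### 2.3. Automata and Games

A set of infinite words is *regular* if a Büchi automaton accepts it. A parity automaton accepts when the greatest priority occurring infinitely often is even. The following published facts are used.

**(F1)** [2, 17] The regular sets are, effectively, the sets definable in monadic second-order logic (MSO) over $(\omega,<)$, and also the sets accepted by deterministic parity automata. Emptiness is decidable. In a nonempty regular set an ultimately periodic word can be found.

**(F2)** [2, 17] Given finitely many regular subsets of $\Sigma^\omega$, one can compute a morphism $\mu$ from $\Sigma^*$ to a finite monoid with the following property. If $u_i,u_i'$ are nonempty and $\mu(u_i)=\mu(u_i')$ for all $i$, then $u_0u_1\cdots$ and $u_0'u_1'\cdots$ belong to the same given sets.

**(F3)** [18] In a parity game with finitely many priorities on a countable graph, one player has a positional winning strategy from the initial position.

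**(F4)** [15] Let a directed graph have levels $0,1,\dots$, each with at most $w$ vertices, and edges only from each level to the next. Suppose that some vertices are marked and that every infinite path has finitely many marked vertices. Then the graph has an *odd ranking*. This is a map from vertices to $\{0,\dots,2w\}$ that never increases along edges, is even on marked vertices, and is eventually odd on every infinite path.

**Lemma 1** *Let $L\subseteq(\Sigma\times\Gamma)^\omega$ be regular and let $u\in\Sigma^\omega$ be recursive. If $(u,u')\in L$ for some $u'$, then this holds for some recursive $u'$.*

**Proof.** Take a Büchi automaton for $L$. A *run* will mean a run along $u$ together with a choice of letters from $\Gamma$. Its *profile* is the binary word recording which steps enter accepting states.

For each $t$ and each state reachable in $t$ steps, select a run to that state with lexicographically greatest profile. This run can be chosen to extend a selected run of length $t-1$, since replacing its prefix by the selected run to the same state does not lower its profile. The selected runs form a recursive tree of bounded width. Such a tree has finitely many infinite paths, so each is isolated and hence recursive. It remains to find an accepting one.

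Let $\pi$ be an accepting run, and let $\beta_t$ be the profile of the selected run to the state of $\pi$ at time $t$. Then $\beta_{t+1}\ge\beta_t i$, where $i=1$ if $\pi$ is in an accepting state at time $t+1$ and $i=0$ otherwise. So, for each $n$, $\beta_t\restriction n$ is nondecreasing for $t\ge n$. The $\beta_t$ therefore converge to a word $\beta$ with $\beta\restriction t\ge\beta_t$ for all $t$.

Suppose that $\beta=(\beta\restriction n)0^\omega$. Choose $t\ge n$ such that $\beta_t$ extends $\beta\restriction n$ and $\pi$ is in an accepting state at time $t+1$. Then $\beta_{t+1}\ge\beta_t1>\beta\restriction(t+1)$, a contradiction. So $\beta$ has infinitely many ones. By compactness some infinite path of the tree has profile $\beta$. □

Let $\mathcal W\subseteq(P\times U\times V)^\omega$ be regular and let $p\in P^\omega$. In each round of the associated game, the first player chooses a letter of $U$ and then the second chooses a letter of $V$. The second player wins if $p$ and the two resulting words form a member of $\mathcal W$.

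**Lemma 2** *The set of $p$ for which the second player wins is regular, effectively in $\mathcal W$. For recursive $p$, one player has a recursive winning strategy.*

**Proof.** Take a deterministic parity automaton for $\mathcal W$ with state set $Q$. The game is a parity game whose positions at the start of a round lie in $\omega\times Q$. A positional strategy is an infinite word $\theta$, over $U^Q$ for the first player and over $V^{Q\times U}$ for the second. The statement that $\theta$ wins for $p$ is MSO in $(p,\theta)$. Apply (F1), (F3) and Lemma 1. □

Winning strategies below are always of this positional form.

## 3. $EX^R$

**Definition 2** A *finite-state criterion* is a regular set $R\subseteq(P\times A\times B_\bot)^\omega$ together with a number $\ell$ such that $g$ has at most $\ell$ gaps whenever $(p,f,g)\in R$. It is *gap-free* if $\ell=0$.

The word $p$ is the *tolerance sequence*. It is recursive, and it is usually omitted from the notation. Two criteria under comparison share $P$, $A$ and $p$, so $p$ may carry the tolerances of both. Say that $g$ is *$R$-acceptable* for $f$ if $(p,f,g)\in R$. The *ball* of $g$ is
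$$[g]_R=\{f\in A^\omega:(p,f,g)\in R\}.$$

**Definition 3** (a) A learner *$R$-identifies* $f$ if on $f$ it converges to a program $e$ with $f\in[\phi_e]_R$. (b) $EX^R_b$ consists of the sets $F\subseteq A^\omega$ such that some IIM $R$-identifies every member of $F$ with at most $b$ mind changes. (c) $EX^R=EX^R_*$, and $EX^R[X]$ is defined in the same way with learners recursive in $X$.

Members of $F$ need not be recursive. The definition covers the error and smoothing criteria described in Section 4. It also covers requirements such as "almost all predictions are right," "no two consecutive predictions are wrong," and "every predicted event eventually occurs."

**Definition 4** Let $k\in\omega\cup\{*\}$. A *$k$-translator* from $R$ to $S$ is an algorithm that turns each program $e$ into an IIM $T_e$ which $S$-identifies every member of $[\phi_e]_R$. If $k<*$, then $T_e$ must make at most $k$ conjectures on every function. A *translator* is a $*$-translator.

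Given a translator and a learner $M$, consider the learner that outputs $T_{M(\sigma)}(\sigma)$ on $\sigma$, repeating its previous output when this gives no program. It $S$-identifies whatever $M$ $R$-identifies. With a $k$-translator, the number of conjectures is multiplied by at most $k$. This will be called *composition*.

The next lemma shows that a bounded number of gaps is itself a form of finite-state imprecision in total hypotheses.

**Lemma 3** *From a finite-state criterion $R$ one can construct a gap-free criterion $\widehat R$ and one-one recursive conversions of programs, from $R$ to $\widehat R$ and back, such that the ball of each program is contained in the ball of its image.*

**Proof.** Let the new prediction alphabet be $B_\bot^{\ell+1}$. A word $\gamma$ over it is decoded with a list of pending arguments, initially empty. At step $t$, append $t$ to the list. For each $i$, if the list has an $i$th member and the $i$th entry of $\gamma(t)$ is not $\bot$, assign that entry to that member. Then remove the members that received values. Call $\gamma$ *legal* if at most $\ell$ arguments remain after every step. A legal $\gamma$ defines a word $\mathrm{dec}(\gamma)\in B_\bot^\omega$ with at most $\ell$ gaps. Put
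$$\widehat R=\{(p,f,\gamma):\gamma\text{ is legal and }(p,f,\mathrm{dec}(\gamma))\in R\}.$$

An automaton reading $(g,\gamma)$ can verify legality and $g=\mathrm{dec}(\gamma)$. It stores the letters of $g$ at the pending arguments and checks each assignment against them. It also requires that, infinitely often, either every stored letter is $\bot$ or the oldest stored letter other than $\bot$ is removed. So $\widehat R$ is regular.

A program for $\gamma$ yields one for $\mathrm{dec}(\gamma)$. Conversely, let $\phi_e$ have at most $\ell$ gaps. At step $t$, run $\phi_e$ on all pending arguments for $t$ steps, and continue until at most $\ell$ of them are still without a value. Let $\gamma(t)$ report the values found. Then $\gamma$ is total and legal, and $\mathrm{dec}(\gamma)=\phi_e$. Padding makes both conversions one-one. □

Replacing criteria by their gap-free forms therefore affects neither the classes of Definition 3 nor the existence of $k$-translators.

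### 3.1. The Comparison Game

In Sections 3.1 and 3.2, $R$ and $S$ are gap-free, with prediction alphabets $B$ and $C$. Fix deterministic parity automata $\mathcal A_R$ and $\mathcal A_S$ for them, and let $Z$ be the state set of $\mathcal A_S$.

The players are Nature and the Scientist. Informally, Nature writes an $R$-hypothesis $g$. The Scientist writes an $S$-hypothesis and announces on which data he would abandon it. Nature may at any time move to such data. Since a program can look arbitrarily far ahead in $g$, the Scientist is allowed to keep several drafts of his hypothesis.

The *summary* of $(\sigma,\tau)\in A^s\times B^s$ is the pair $(q,Y)$. Here $q$ is the state of $\mathcal A_R$ after $(p\restriction s,\sigma,\tau)$, and $Y$ is the set of states of $\mathcal A_S$ after the words $(p\restriction s,\sigma,\eta)$ with $\eta\in C^s$. Summaries can be updated letter by letter.

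Given $g$ and a summary $d$ at time $s$, the *type* of a nonempty segment $\alpha\in A^{[s,t)}$ is the pair $(d',m)$. Here $d'$ is the summary reached from $d$ by reading $(p,\alpha,g)$ on $[s,t)$, and $m$ is the greatest priority that $\mathcal A_R$ enters meanwhile. There are finitely many types.

Let $I\supseteq Z$ be a finite set, whose size is fixed below. A *layer* is a map $\lambda:I\to I\times C$. A *path* through layers $\lambda_s,\lambda_{s+1},\dots$ is a sequence $i_s,i_{s+1},\dots$ such that
$$\lambda_t(i_{t+1})=(i_t,h(t))\qquad(t\ge s)$$
for some word $h$. This path *spells* $(i_s,h)$. Paths exist by König's lemma. The layers *determine* $(z,h)$ if every path spells $(z,h)$.

**Definition 5** For $k\in\omega\cup\{*\}$, the game $G_k$ is divided into *phases*. The first phase begins in round $0$ with the summary of the empty pair. Round $t$ is played as follows.

1. If $t>0$, Nature may *restart* by naming a type $(d,m)$. A new phase then begins in round $t$ with summary $d$. Whether or not she restarts, she plays a letter $g(t)\in B$.
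2. The Scientist plays a layer $\lambda_t$, a set $D_{t+1}$ of types, and a bit.

A phase is *active* if the bit in its first round is $1$ and fewer than $k$ earlier phases were active. A restart in round $t$, ending a phase begun in round $s$, is *legal* if the named type belongs to $D_t$ and is the type of some segment in $A^{[s,t)}$.

Suppose that there is a last phase, begun in round $s$ with summary $(q,Y)$. A tail $\alpha\in A^{[s,\infty)}$ is *live* if

- $\mathcal A_R$, started in $q$, accepts $(p,\alpha,g)$ on $[s,\infty)$, and
- for no $t>s$ does the restriction of $\alpha$ to $[s,t)$ have its type in $D_t$.

The tail is *served* if the phase is active, its layers determine some $(z,h)$ with $z\in Y$, and $\mathcal A_S$, started in $z$, accepts $(p,\alpha,h)$ on $[s,\infty)$.

Nature wins if all her restarts are legal and one of the following holds:

- she restarts infinitely often, and the greatest priority named infinitely often is even;
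- there is a last phase, and it has a live tail that is not served.

Otherwise the Scientist wins.

It remains to fix the size of $I$. Write $y(t)=(p(t),g(t),D_{t+1})$. Whether a tail is live depends only on the summary $d$ and on $y$ from round $s$ on. Let $L_{d,z}$ be the set of pairs $(y,h)$ for which some live tail $\alpha$ makes $\mathcal A_S$, started in $z$, reject $(p,\alpha,h)$. These finitely many sets are regular and do not involve $I$. Take a morphism $\mu$ for them as in (F2), into a monoid with $n$ elements, and let $\mathrm{card}(I)=n^2\,\mathrm{card}(Z)$.

Segments, tails and paths are words over finite alphabets, and types are computed by a finite automaton. So the winning condition of $G_k$ is MSO, and Lemma 2 applies.

### 3.2. From Strategies to Machines

The first task is to imitate a slow, possibly partial program by layers that are produced on time.

**Lemma 4** *There is an algorithm which is given $s$, a computation that may return a state $z\in Z$, and a program for a partial word $h$. It reads $y(s),y(s+1),\dots$ and always outputs a layer $\lambda_t$ directly after reading $y(t)$. If $z$ is returned and $h$ is total on $[s,\infty)$, then the layers determine a pair $(z,h')$, and for every $d$,*
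$$(y,h')\in L_{d,z}\iff(y,h)\in L_{d,z}.$$

**Proof.** Call two words over $C$ on the same interval *equivalent* if they have the same image under $\mu$ when paired with $y$. There are at most $n$ classes. At time $t$ the algorithm holds

- markers $s\le t_1\le t_2\le t$ and a final choice of $h'$ on $[s,t_1)$;
- sets $H_1$ and $H_2$ containing one word from each class on $[t_1,t_2)$ and on $[t_2,t)$, respectively;
- a nonempty set $Z'\subseteq Z$.

Initially $t_1=t_2=s$, $Z'=Z$, and $H_1$ and $H_2$ consist of the empty word. A *draft* is a state in $Z'$ together with a word made of the final part of $h'$, a member of $H_1$, and a member of $H_2$. There are at most $\mathrm{card}(I)$ drafts.

On reading $y(t)$, replace $H_2$ by a set of representatives on $[t_2,t+1)$ chosen among the one-letter extensions of its members. This is possible because $\mu$ is a morphism. Next, run the computations of $z$ and of $h$ on $[t_1,t_2)$ for $t$ steps each. If all of them return values, do the following:

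- fix $h'$ on $[t_1,t_2)$ to be the member of $H_1$ equivalent to $h$ there;
- set $Z'=\{z\}$;
- replace $(t_1,t_2)$ by $(t_2,t+1)$, replace $H_1$ by $H_2$, and let $H_2$ consist of the empty word.

In either case each new draft extends an old one by one letter. Give the drafts distinct names in $I$, the initial drafts being named by their states. Let $\lambda_t$ send the name of a new draft to the name of its predecessor and its last letter. On unused names, let $\lambda_t$ repeat one of these values. Then every initial part of a path spells a draft.

If $z$ is returned and $h$ is total, the markers move infinitely often. So every path spells $(z,h')$. The words $h$ and $h'$ are equivalent block by block, and all blocks after the first are nonempty. Now apply (F2). □

**Lemma 5** *If the Scientist wins $G_k$, then there is a $k$-translator from $R$ to $S$. It is obtained uniformly from programs for $p$ and for a winning strategy.*

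**Proof.** Fix a recursive winning strategy. Any $f\in A^\omega$ and $g\in B^\omega$ determine a play against it as follows. Nature plays $g$. In a phase begun in round $s$, she restarts in round $t>s$ exactly when the segment of $f$ on $[s,t)$ has its type in $D_t$, and she names that type. Her restarts are legal, and a phase begun in round $s$ has the summary of $(f\restriction s,g\restriction s)$.

Suppose that $f\in[g]_R$. If there were infinitely many restarts, the greatest priority named infinitely often would be that of the accepting run of $\mathcal A_R$, and Nature would win. So there is a last phase. The tail of $f$ is live in it, and therefore served.

Now let $g=\phi_e$. To a phase begun in round $s$ attach the following program, which depends only on $e$ and $f\restriction s$. It continues the play with no further restarts. On input $x$, it waits for some $t>\max(x,s)$ such that all paths through $\lambda_s,\dots,\lambda_{t-1}$ have the same initial element $z$ and, if $x\ge s$, the same letter at $x$. If $x\ge s$, it returns that letter. If $x<s$, it returns $\eta(x)$, where $\eta\in C^s$ is the first word such that $(p\restriction s,f\restriction s,\eta)$ leads $\mathcal A_S$ to $z$.

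If the layers determine $(z,h)$ with $z\in Y$, then König's lemma shows that every wait ends, and the program computes $\eta h$.

On $f\restriction j$, let $T_e$ simulate the play for $j$ steps of computation, using fewer than $j$ rounds. It outputs the program of the latest active phase found, or $?$ if there is none. It makes at most $k$ conjectures when $k<*$. If $f\in[\phi_e]_R$, it converges to the program of the last phase. That program is $S$-acceptable for $f$ because the tail of $f$ is served. □

Suppose now that Nature wins $G_k$, and fix a recursive winning strategy for her. A *node* consists of

- a finite play following this strategy and ending with her move in the first round $s$ of a phase, and
- a word $\sigma\in A^s$, called the *base*, whose segment in each completed phase has the type named at the end of that phase.

The summary of the new phase is then that of $(\sigma,g\restriction s)$. The *root* is the node with $s=0$. Nodes form a recursive set, ordered by extension of both play and base.

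**Lemma 6** *Let $\nu$ be a node and $N$ a learner. If $k<*$, suppose that $\nu$ is the root and that $N$ makes at most $k$ conjectures on every function. Uniformly in $\nu$ and $N$, one can compute a word $g\in B^\omega$ and enumerate a finite or infinite chain of nodes starting at $\nu$, such that $N$ changes its output between consecutive bases. Moreover, some $f\in[g]_R$ extends all these bases and satisfies the following.*

*(a) $N$ does not $S$-identify $f$.*

*(b) If the chain is finite, then $N$ is constant along $f$ from the last base on.*

*(c) If $N$ is recursive, then so is $f$.*

**Proof.** Continue the play from $\nu$. In a phase with base $\sigma\in A^s$, the Scientist plays as follows.

- His bit is $1$ if and only if $N(\sigma)\ne{?}$.
- $D_t$ is the set of types of those $\alpha\in A^{[s,t)}$ that have a prefix $\alpha'$ with $N(\sigma\alpha')\ne N(\sigma)$.
- His layers come from Lemma 4. The word $h$ is $\phi_{N(\sigma)}$, taken to be nowhere defined if $N(\sigma)={?}$. The state $z$ is that of $\mathcal A_S$ after $(p\restriction s,\sigma,h\restriction s)$.

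Nature's restarts are legal, since her strategy wins. When she restarts in round $t$, choose the first $\alpha$ that puts the named type into $D_t$, and take $\sigma\alpha$ as the next base. Every round is completed, so this defines a total $g$ and a chain of nodes. Nature wins the play.

*Case 1.* The chain is infinite. Let $f$ be the union of the bases. The greatest priority named infinitely often is even, so $f\in[g]_R$. The learner $N$ diverges on $f$, and $f$ is recursive in $N$.

*Case 2.* There is a last base $\sigma$, with summary $d=(q,Y)$. For every live tail $\alpha$, the function $\sigma\alpha$ lies in $[g]_R$. By the choice of the sets $D_t$, $N$ is constant along it from $\sigma$ on. A live tail exists because Nature wins. If $N(\sigma)={?}$ or $h$ is not total, then $N$ fails on $f=\sigma\alpha$ for any live $\alpha$.

Suppose instead that $h$ is total. Then the phase is active. Indeed, when $k<*$, the outputs of $N$ change between consecutive bases, so at most $k$ bases carry a program. Also $z\in Y$, and by Lemma 4 the layers determine $(z,h')$. Some live tail is not served, so $(y,h')\in L_{d,z}$. Hence $(y,h)\in L_{d,z}$. Thus there is a live tail $\alpha$ with $(p,\sigma\alpha,h)\notin S$. Put $f=\sigma\alpha$.

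In both subcases the requirement on $\alpha$ is a regular condition relative to $y$, or to $(y,h)$. These words are recursive when $N$ is. Lemma 1 then provides a recursive $\alpha$. □

**Corollary 1** *There is a $k$-translator from $R$ to $S$ if and only if the Scientist wins $G_k$.*

**Proof.** One direction is Lemma 5. Suppose that Nature wins and that $e\mapsto T_e$ is a $k$-translator. By the recursion theorem, some $e$ computes the word $g$ that Lemma 6 produces from the root and $T_e$. Then $T_e$ fails on a member of $[\phi_e]_R$, a contradiction. □

Lemma 6 defeats one machine at a time. To defeat all machines with a single learnable set, each function must reveal which machine it was built against. An arbitrary criterion has no argument reserved for this purpose, so the room must be found in Nature's strategy.

**Lemma 7** *Suppose that Nature wins $G_*$. Suppose also that every recursive function with a recursive $R$-acceptable hypothesis has a recursive $S$-acceptable hypothesis. Then there is a recursive sequence of nodes $\nu_0,\nu_1,\dots$ whose bases $\sigma_i$ are pairwise incomparable and satisfy $|\sigma_i|>i$.*

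**Proof.** It is shown first that every node $\nu$ has two extensions with incomparable bases. Apply Lemma 6 to $\nu$ and the IIM $\rho\mapsto|\rho|$. By (b) the chain is infinite. The union $f_1$ of its bases is recursive and has a recursive $R$-acceptable hypothesis. Let $e$ be an $S$-acceptable program for $f_1$.

Apply Lemma 6 again, to $\nu$ and the IIM that outputs $e$ on prefixes of $f_1$ and $e+1$ elsewhere. If this chain consisted of $\nu$ alone, then (b) would give $f=f_1$, contrary to (a). So it has a second node, whose base is not a prefix of $f_1$. This base is incomparable with every longer base of the first chain.

Such pairs of extensions can therefore be found by search. Split the root, keep one extension as $\nu_0$, split the other, keep one extension as $\nu_1$, and so on. □

### 3.3. The Comparison Theorem

**Theorem 1** *From finite-state criteria $R$ and $S$ one can compute a Büchi automaton for a set $L(R,S)\subseteq P^\omega$ such that the following are equivalent for every recursive tolerance sequence $p$.*

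1. *$p\in L(R,S)$.*
2. *There is a translator from $R$ to $S$.*
3. *$EX^R\subseteq EX^S$.*
4. *Every set of recursive functions in $EX^R_0$ belongs to $EX^S$.*

**Proof.** By Lemma 3, assume that both criteria are gap-free. Let $L(R,S)$ be the set of $p$ for which the Scientist wins $G_*$. It is effectively regular by Lemma 2. Lemma 5 gives $1\Rightarrow2$, composition gives $2\Rightarrow3$, and $3\Rightarrow4$ is immediate.

Suppose that 1 fails, so that Nature wins $G_*$. If some recursive $f$ has a recursive $R$-acceptable hypothesis but no recursive $S$-acceptable one, then $\{f\}$ refutes 4.

Otherwise take the nodes $\nu_i$ of Lemma 7. Apply Lemma 6 to $\nu_i$ and $N_i$. This gives a program for a word $g_i$, uniformly in $i$. It also gives a recursive $f_i\in[g_i]_R$ that extends $\sigma_i$ and is not $S$-identified by $N_i$. Hence $\{f_i:i\in\omega\}\notin EX^S$. This set is $R$-identified without mind changes by the IIM that waits for some $\sigma_i$ and then outputs the program for $g_i$. So 4 fails. □

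**Corollary 2** *For finite-state criteria and an ultimately periodic $p$, it is decidable whether $EX^R\subseteq EX^S$. It is also decidable whether a given MSO condition on $p$ is equivalent to this inclusion for all recursive $p$. If it is not, an ultimately periodic counterexample can be computed. The same holds for equality and for proper inclusion.*

**Proof.** Apply (F1) to Boolean combinations of $L(R,S)$, $L(S,R)$ and the given condition. □

The equivalence of 3 and 4 needs bounded memory.

**Theorem 2** *Let $w\ge3$ be a recursive, nondecreasing, unbounded function. There is a criterion for two-valued functions, checked by a recursive time-dependent automaton with at most $w(t)$ states at time $t$, that coincides with exact identification on recursive functions but is strictly more powerful on arbitrary functions.*

**Proof.** Let $U_0,U_1$ be disjoint, recursively inseparable r.e. sets. Choose a recursive sequence $x_0<x_1<\cdots$ with $w(x_n)\ge2^{n+1}+2$. Let $F$ be the set of $f\in\{0,1\}^\omega$ such that $f(x_n)=i$ whenever $n\in U_i$. It is nonempty and has no recursive member.

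Let $g$ be acceptable for $f$ if $g=f$, or if $g$ is constantly $2$ and $f\in F$. The automaton needs a rejecting state, a state for "$g=f$ so far," and states storing the bits $f(x_n)$ read so far. It rejects the second alternative when $t$ steps of the enumerations contradict a stored bit. A recursive function has only itself as an acceptable hypothesis, whereas $F$ is learned with one fixed conjecture. □

## 4. $EX^R_b$ for Window Criteria

**Definition 6** A *window criterion* is given by alphabets $\{0,1\}\subseteq A\subseteq B$, numbers $r$ and $\ell\le a$ in $\omega$, and a *test*. The test is a finite table. From $p(x)$ and the values of $f$ on $[x-r,x+r]$, with blanks at negative arguments, it determines which members of $B$ *pass* at $x$. The value $f(x)$ must always pass. An *error* of $g$ is an argument at which $g$ has a value that does not pass, and an *anomaly* is an error or a gap. The word $g$ is acceptable for $f$ if it has at most $a$ anomalies, of which at most $\ell$ are gaps.

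Window criteria are finite-state. They include Changizi's $(\epsilon,v)EX_b^{a,\delta}$ for functions into $A=\{0,\dots,n\}$ with $n\ge1$, when $\epsilon$ is bounded and $a$ is finite. To see this, take $\ell=a$ and
$$p(x)=(\epsilon(x),\min(v(x),n),\min(\delta(x),n)).$$
A prediction $j$ passes at $x$ if some $x'$ satisfies $|x-x'|\le\epsilon(x)$, $|f(x)-f(x')|\le v(x)$ and $|j-f(x')|\le\delta(x)$. Predictions above $n$ can be lowered to $n$ without creating errors, so $B=A$ suffices.

For a window criterion $R$, let $R^\circ$ be the finite-state criterion with the same test that allows no errors and at most $\ell$ gaps.

**Lemma 8** *$R^\circ\subseteq R$, and there is an $(a+1)$-translator from $R$ to $R^\circ$. Hence $EX^R[X]=EX^{R^\circ}[X]$ for every $X$. The gap-free form of $R^\circ$ is a topologically closed set of words.*

**Proof.** The containment holds because $\ell\le a$. Let $T_e$ begin with $e$. Each time it discovers an error at some $x$, up to $a$ times, it replaces the value there by $f(x)$. The equality of classes follows by composition. Finally, $(p,f,\gamma)$ lies outside the gap-free form exactly when $\gamma$ is illegal or reports a value that does not pass. Either event is visible in a finite prefix. □

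### 4.1. Identification without an Oracle

Call $S$ *vacuous* at $p$ if, for all but finitely many $x$, some prediction passes at $x$ for every $f$. Then $A^\omega\in EX^S_0$, since a learner need only wait for the values at the exceptional arguments. Apart from this case, one integer governs all mind change bounds.

**Theorem 3** *From window criteria $R$ and $S$ one can compute a number $K$ with the following property. Let $p$ be recursive and suppose that $EX^R\subseteq EX^S$. Then the least $k$ for which there is a $k$-translator from $R$ to $S$ satisfies $1\le k\le K$. If $S$ is not vacuous, then for all $b,c\in\omega$,*
$$EX^R_b\subseteq EX^S_c\iff c+1\ge k(b+1),$$
*and every failure of inclusion is witnessed by a set of recursive functions.*

**Proof.** *The bound on $k$.* Each recursive function lies in its own ball, so $k\ge1$. By Lemma 8 and Theorem 1, the Scientist wins $G_*$ for the gap-free forms of $R^\circ$ and $S$. Fix a recursive positional winning strategy, and consider the play that $(f,g)$ determines in the proof of Lemma 5. Its *configuration* before round $t$ consists of

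- the state of the automaton for the winning condition,
- the type of the current segment of $f$, and
- a bit saying whether that type lies in $D_t$.

A special configuration, with bit $0$, is used at $t=0$. The next configuration is computable from $t$, the present configuration, $f(t)$ and $g(t)$. The number $w$ of possible configurations is computable from $R$ and $S$.

Form a graph whose vertices at level $t$ are the configurations reachable at time $t$ in which the current state of the automaton for $R^\circ$ accepts some word. Edges are given by the letters $f(t)$ and $g(t)$. Mark the vertices with bit $1$, that is, those at which Nature restarts.

Every infinite path is a tail of the sequence of configurations of some $(f,g)$. Each prefix of $(p,f,g)$ then extends to an accepted word, so $(p,f,g)$ is accepted, by the closedness in Lemma 8. By the proof of Lemma 5, the path has finitely many marked vertices. So (F4) gives an odd ranking. The graph is coded by a recursive word over a finite alphabet, and being an odd ranking of it is MSO. Lemma 1 therefore gives a recursive odd ranking.

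Modify $T_e$ so that, after simulating round $t$, it adopts the program of the current phase only if the phase is active and the configuration before round $t$ is a vertex of odd rank. Between two vertices of the same odd rank there is no restart. So $T_e$ makes at most $w$ conjectures. On a member of the ball, the rank is eventually odd, so the program of the last phase is still adopted. Composition with the translator of Lemma 8 gives the bound $K=(a+1)w$, where $a$ is the anomaly bound of $R$.

*The trade-off.* The implication $\Leftarrow$ follows by composition. For the converse, note that Nature wins $G_{k-1}$ for the gap-free forms of $R$ and $S$, by Corollary 1. Lemmas 3 and 6 then give the following.

$(\dagger)$ From any IIM that makes at most $k-1$ conjectures on every function, one can compute a program whose $R$-ball contains a recursive function that the IIM does not $S$-identify.

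Let $r$ bound both radii, and let $a_S$ be the anomaly bound of $S$.

*Claim.* From an IIM $N$ and a word $\sigma$ one can compute $t>|\sigma|$ and a program $e_\tau$ for each $\tau\supset\sigma$ of length $t+r$, with the following property. There is a recursive $f\supset\sigma$ such that $e_{f\restriction(t+r)}$ is $R$-acceptable for $f$, and $N$ either fails to $S$-identify $f$ or makes at least $k$ conjectures on $f$ after $\sigma$.

Since $S$ is not vacuous, $t$ can be chosen so that $[|\sigma|,t)$ contains $a_S+1$ disjoint windows $[x-r,x+r]$ at whose centers no prediction passes for all $f$. Some word $\rho_0\supset\sigma$ of length $t$ makes all these centers anomalies of $N(\sigma)$. If $N(\sigma)={?}$, let $\rho_0$ be any extension of length $t$. Since $\rho_0$ need not be computable from $N$ and $\sigma$, every extension $\rho$ of length $t$ is treated.

Write $\rho\cdot f'$ for $f'$ with its first $t$ values replaced by $\rho$. Let $N_\rho$, on input $f'$, wait for $f'\restriction(t+r)$ and simulate $N$ on $\rho\cdot f'$. It copies the first $k-1$ conjectures made after $\sigma$, replacing their values below $t+r$ by those of $f'$. Apply $(\dagger)$ to $N_\rho$ to obtain a program $e(\rho)$ and a recursive function $f'_\rho$. For $\tau\supseteq\rho$ of length $t+r$, let $e_\tau$ be $e(\rho)$ with its values below $t+r$ replaced by $\tau$.

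Put $f=\rho_0\cdot f'_{\rho_0}$. At arguments $x\ge t+r$ the windows of $f$ and $f'_{\rho_0}$ coincide, and exact values always pass. So $e_{f\restriction(t+r)}$ is $R$-acceptable for $f$. Suppose that $N$ $S$-identified $f$ with fewer than $k$ conjectures after $\sigma$. By the choice of $\rho_0$, its last conjecture would come after $\sigma$. Then $N_{\rho_0}$ would $S$-identify $f'_{\rho_0}$, contrary to $(\dagger)$. This proves the claim.

Define an IIM $M$ as follows. On a function $f$ beginning with $0^i1$, it works against $N=N_i$ in at most $b+1$ stages, the first starting from $\sigma=0^i1$. In a stage starting from $\sigma$, it computes $t$ as in the claim and outputs $e_{f\restriction(t+r)}$. The stage ends at the first prefix of $f$, of length at least $t+r$, by which $N$ has made $k$ conjectures after $\sigma$. The next stage starts from that prefix. Let $F$ be the set of recursive functions that $M$ $R$-identifies. Then $F\in EX^R_b$.

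Suppose that $N_i$ $S$-identifies $F$ and makes fewer than $k(b+1)$ conjectures on every function. Take the function $f$ that the claim gives for the first stage. If the stage never ended on $f$, then $f$ would belong to $F$ and $N_i$ would fail on it. So the stage ends at a prefix of $f$. Repeat the argument from this prefix. After $b+1$ stages, $N_i$ has made $k(b+1)$ conjectures, a contradiction. Hence $F\notin EX^S_c$ when $c+1<k(b+1)$. □

### 4.2. Identification with an Oracle

The next lemma holds for all finite-state criteria. It says that if any oracle suffices, then every high oracle does.

**Lemma 9** *From finite-state criteria $R$ and $S$ one can compute a regular set $H(R,S)\subseteq P^\omega$ such that the following hold for recursive $p$.*

*(a) If $p\in H(R,S)$, then $EX^R\subseteq EX^S[X]$ for every high $X$.*

*(b) If $p\notin H(R,S)$, then there is a ball $[\phi_e]_R$ that no learner, recursive or not, $S$-identifies.*

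**Proof.** Assume that $R$ and $S$ are gap-free. Move the $R$-hypothesis into the tolerance sequence. That is, let $R^\flat$ have tolerance alphabet $P\times B$ and a one-letter prediction alphabet, and let its only ball at tolerance $(p,g)$ be $[g]_R$. Let $S^\flat$ be $S$, ignoring $g$. Put
$$H(R,S)=\{p:(p,g)\in L(R^\flat,S^\flat)\text{ for all }g\in B^\omega\}.$$

(b) By Lemma 1 there is a recursive $g$ with $(p,g)\notin L(R^\flat,S^\flat)$. Nature wins the corresponding game $G_*$. By Lemma 6, every learner fails on some member of $[g]_R$.

(a) Whenever $\phi_e\in B^\omega$, the Scientist has a recursive winning strategy $\phi_i$ at tolerance $(p,\phi_e)$. The oracle $\emptyset''$ decides whether programs compute total words. It also decides whether a deterministic parity automaton accepts a given recursive word, and hence whether $\phi_i$ wins. So a suitable $i=i(e)$ is recursive in $\emptyset''$, where $i(e)=0$ if $\phi_e\notin B^\omega$. If $X$ is high, the limit lemma gives an $X$-recursive approximation $i(e,n)$ converging to $i(e)$.

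Let $M$ be an IIM. On $\sigma$, put $e=M(\sigma)$ and $i=i(e,|\sigma|)$. Run the time-bounded machine of Lemma 5 for $R^\flat$ and $S^\flat$, with tolerance $(p,\phi_e)$, strategy $\phi_i$, and a fixed program for the one-letter word. Repeat the previous output when this gives no program. On any function that $M$ $R$-identifies, $e$ and $i$ stabilize at correct values. So the new learner $S$-identifies that function. □

**Lemma 10** *Let $R$ and $S$ be window criteria with $EX^R\not\subseteq EX^S$. If $EX^R_0\subseteq EX^S[X]$, then $X$ is high.*

**Proof.** By Lemma 8 and Theorem 1, Nature wins $G_*$ for the gap-free forms of $R^\circ$ and $S^\circ$. The one-one conversions of Lemma 3 are used tacitly below. Every function is acceptable for itself, so Lemma 7 gives nodes $\nu_n$ with bases $\sigma_n$.

Define an IIM $J_n$. On $\rho$, let $m$ be the number of elements enumerated into $W_n$ in $|\rho|$ steps. Let $U$ be the set of programs $j<m$ that have shown no error under the test of $S$, using the data $\rho$ and $|\rho|$ steps of computation on each argument. Then $J_n$ outputs a program, depending one-one on $(m,U)$, which on $x$ returns the first prediction found among the $\phi_j(x)$ with $j\in U$.

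Apply Lemma 6 to $\nu_n$ and $J_n$. Let $F_n$ be the set of functions that lie in the ball of the resulting hypothesis $g_n$ and extend all the resulting bases. It is nonempty. A function is outside $F_n$ exactly when it disagrees with an enumerated base or makes a reported value of $g_n$ fail the test of $R$. So $F_n$ is a $\Pi^0_1$ class, uniformly in $n$.

*Claim.* If $W_n$ is finite, then no program $j<\mathrm{card}(W_n)$ is $S^\circ$-acceptable for any member of $F_n$.

If $W_n$ is finite, $J_n$ converges on every function, so the chain has a last base $\sigma$. Lemma 6 gives $f\in F_n$ on which $J_n$ fails, and along which it is constant from $\sigma$ on. Thus at $\sigma$ one already has $m=\mathrm{card}(W_n)$, and $U$ is exactly the set of $j<m$ having no error on $f$. Every other $j<m$ has an error visible in $\sigma$, and so has an error on every member of $F_n$. The program $J_n(\sigma)$ has no error on $f$, yet it is not acceptable for $f$. It therefore has too many gaps. These are gaps of every $j\in U$, which proves the claim.

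The set $\bigcup_nF_n$ belongs to $EX^R_0$, since the prefix $\sigma_n$ reveals $g_n$. By the hypothesis and Lemma 8, some learner $N$ recursive in $X$ $S^\circ$-identifies it.

Given $n$, search for a word $\rho$ such that $N(\rho)$ is a program $j$ and the class
$$\{f\in F_n: f\supset\rho\text{ and }N\text{ is constant along }f\text{ from }\rho\text{ on}\}$$
is nonempty. This is a $\Pi^0_1(X)$ subclass of the compact space $A^\omega$, so $X'$ decides whether it is nonempty. The search ends, because $N$ converges on the members of $F_n$. The program $j$ found is $S^\circ$-acceptable for some member of $F_n$.

By the claim, $W_n$ is finite if and only if $\mathrm{card}(W_n)\le j$, and $\emptyset'$ decides the latter. Hence the $\Sigma^0_2$-complete set $\{n:W_n\text{ is finite}\}$ is recursive in $X'$. □

**Theorem 4** *For window criteria $R$ and $S$ and a recursive tolerance sequence $p$, exactly one of the following holds.*

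*(I) $EX^R\subseteq EX^S$, at the cost of the constant factor $k$ of Theorem 3.*

*(II) For every set $X$, $EX^R\subseteq EX^S[X]$ if and only if $X$ is high.*

*(III) Some ball $[\phi_e]_R$ is $S$-identified by no learner, so $EX^R_0\not\subseteq EX^S[X]$ for every $X$.*

*From $R$ and $S$ one can compute finitely many Büchi automata which, reading $p$, determine the case and, in case (I), the value of $k$.*

**Proof.** The cases exclude one another, because the oracles that yield inclusion are respectively all sets, the high sets, and no sets. If $p\in L(R,S)$, then (I) holds by Theorems 1 and 3. If $p\notin H(R,S)$, then (III) holds by Lemma 9. Otherwise (II) holds by Lemmas 9 and 10. By Corollary 1, the factor is the least $k\le K$ for which the Scientist wins $G_k$. Each of these conditions on $p$ is effectively regular by Lemma 2. □

All three cases occur with $A=\{0,1\}$ and $S$ exact identification.

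- Allowing $a$ wrong values and no gaps gives case (I) with $k=a+1$. Lemma 8 supplies the translator, and the ball of $0^\omega$ forces $a+1$ conjectures.
- Allowing one anomaly, which may be a gap, gives case (II). The diagonalization of [4] excludes (I). Each ball consists of finite variants of one recursive function, which excludes (III).
- Smoothing with radius $1$ and no threshold gives case (III). The ball of $0^\omega$ is uncountable, whereas a learner identifies only countably many functions exactly.

A high oracle identifies all recursive functions exactly [1], so the ball in case (III) must contain uncomputable functions. For window criteria, then, uncomputable functions never affect whether an inclusion holds, but only they can put its failure beyond the reach of every oracle.

## 5. Order Type

Changizi [5] showed that the classes $EX^\delta$ have finite least upper bounds and greatest lower bounds. In the hierarchy of [6], least upper bounds can fail to exist. The translators of Theorem 1 settle the question for finite-state criteria.

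**Theorem 5** *Fix $A$ and a recursive $p$. The classes $EX^R$, with $R$ finite-state, form a distributive lattice under inclusion. Meets and joins are computable from the criteria, and the order is decidable if $p$ is ultimately periodic.*

**Proof.** Take $R$ and $S$ gap-free, with disjoint prediction alphabets $B$ and $C$. Let $R\wedge S$ accept a word over $B\times C$ when both components are acceptable. Pairing and projecting conjectures gives $EX^{R\wedge S}=EX^R\cap EX^S$.

Let $R\vee S$ accept a word over $B\cup C$ when it is an $R$-acceptable word over $B$ or an $S$-acceptable word over $C$. Then $EX^{R\vee S}$ contains both classes. If $EX^T$ also contains both, Theorem 1 gives translators from $R$ and from $S$ to $T$. Choosing between them according to $\phi_e(0)$ gives a translator from $R\vee S$ to $T$. So $EX^{R\vee S}$ is the join.

The criteria $R\wedge(S\vee T)$ and $(R\wedge S)\vee(R\wedge T)$ are the same set of words, which gives distributivity. Decidability is Corollary 2. □

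## 6. Conclusion

For finite-state criteria, the comparison of learning power is mechanical. Every inclusion comes from a translation of hypotheses. Every separation has a witness made of recursive functions and learned without mind changes. The condition on the tolerances that distinguishes the two is regular and can be computed. For window criteria, the cost of exchanging one notion of imprecision for another is a constant factor, a high oracle, or more than any oracle can supply.

The mind change and oracle classifications have been proved only for window criteria, and teams and behaviorally correct learners have not been treated. Theorem 2 shows that any extension of Theorem 1 to unbounded memory will need further hypotheses on the criteria.
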